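\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\def\trace{\mathop{\mathrm{trace}}}
\def\md{M_D}
\def\moff{M_{\mathrm{off}}}
\def\lmin{\lambda_{\mathrm{min}}}
\newtheorem{example}{Example}

\begin{document}
\title{Error Bounds for Determinant Approximations without Series Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the error bounds of Ipsen and Lee for
approximations to the determinant of a complex matrix $M=\md+\moff$,
and to a suitable value of its logarithm. The assumptions are theirs:
$\md$ is non-singular, and $\md^{-1}\moff$ has spectral radius less than one.
The proof integrates a finite geometric sum. It needs no matrix
functions, no infinite series, and no quoted inequalities.

The same integral applies, with no restriction on the spectral radius,
when $\md$ is the non-singular block diagonal of $M$ and the eigenvalues of
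$\md^{-1}\moff$ are real and exceed $-1$. There it gives Ipsen and Lee's
bound for the block diagonal approximation, with the exponent halved.
\end{abstract}

\section{Introduction}\label{s_intro}
We give an elementary proof of the main theorem in Ipsen and Lee's
paper on determinant approximations \cite[Theorem 2.6]{IL11}.

The approximations in question were designed for lattice simulations of
nuclear matter \cite{LI03}. A complex matrix is split as $M=\md+\moff$, with
$\md$ non-singular, and $\ln(\det(\md))$ is corrected by the traces of
the first $m$ powers of $A\equiv\md^{-1}\moff$. If $A$ has spectral radius
$\rho<1$, the theorem bounds the remaining error by an explicit multiple of
$\rho^m$. The proof in \cite{IL11} combines the matrix logarithm and its power
series with scalar inequalities from \cite{AS72}.
Related bounds are obtained by Barvinok \cite[Lemma 1.2]{Bar16}, who factors a
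polynomial and expands the logarithm of each factor, and by Andersson and
Driver \cite[Lemma 8.1]{AD99}, who integrate a Neumann series.
All three arguments first establish or quote an infinite expansion, and
then estimate its tail.

The infinite expansion is unnecessary. For an eigenvalue $\lambda$ of $A$
we start instead from the finite identity
\begin{equation}\label{e_geom}
\frac{\lambda}{1+t\lambda}-\sum_{p=1}^m(-t)^{p-1}\lambda^p
=(-t\lambda)^m\,\frac{\lambda}{1+t\lambda}.
\end{equation}
After integration over $0\leq t\leq 1$, the left side is the
contribution of $\lambda$ to the error. On the right side, the first
factor produces $\rho^m$ and the second produces Ipsen and Lee's constant.

The ingredients are classical. The integral of (\ref{e_geom}) is the textbook
remainder formula for the logarithm, and the same cancellation underlies the
standard estimate for Weierstrass primary factors
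\cite[Lemma 15.8]{Rud87}. The reduction to eigenvalues is in \cite{IL11}, and
integration along the segment from $I$ to $I+A$ is in \cite{AD99}.
Our contribution is only to arrange them into a proof with fewer prerequisites.

\subsection*{Overview}
Section \ref{s_main} fixes the value of the logarithm (\S\ref{s_log}),
proves the theorem (\S\ref{s_higher}), and applies the proof to
block diagonal approximations (\S\ref{s_diag}).
Section \ref{s_comp} compares the proof with those based on series.

\subsection*{Notation}
Throughout, $M=\md+\moff$ is a complex matrix of order $n$, and $\md$ is
non-singular. No block structure is required unless stated.
The matrix $A\equiv\md^{-1}\moff$ has eigenvalues
$\lambda_1,\ldots,\lambda_n$, repeated according to algebraic multiplicity,
and $\rho\equiv\max_j|\lambda_j|$.
Because $A$ is similar to a triangular matrix \cite[Theorem 2.3.1]{HJ85},
\begin{equation}\label{e_eig}
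\det(M)=\det(\md)\prod_{j=1}^n(1+\lambda_j),\qquad
\trace(A^p)=\sum_{j=1}^n\lambda_j^p.
\end{equation}
This is all the matrix theory we use.

\section{Error Bounds}\label{s_main}
We specify the logarithm to be approximated, and then derive all
bounds from one formula for the error.

\subsection{The Logarithm of the Determinant}\label{s_log}
Assume that no $\lambda_j$ lies in $(-\infty,-1]$; this is
so if $\rho<1$. Choose any value for $\ln(\det(\md))$ and set
\begin{equation}\label{e_log}
\ln(\det(M))\equiv\ln(\det(\md))+\sum_{j=1}^n\ln(1+\lambda_j),
\end{equation}
with principal values in the sum. By (\ref{e_eig}) this is a logarithm of
$\det(M)$. It is the one used implicitly in the proof in \cite{IL11}.

\subsection{Approximations of Any Order}\label{s_higher}
Below is the theorem, followed by its complete proof.

\begin{theorem}[Ipsen and Lee]\label{t_main}
Suppose $\md$ is non-singular and $\rho<1$, and let $\ln(\det(M))$ be given by
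(\ref{e_log}). For $m\geq 1$ put
$$\delta_m\equiv\ln(\det(\md))+\sum_{p=1}^m\frac{(-1)^{p-1}}{p}\trace(A^p),
\qquad \Delta_m\equiv e^{\delta_m},\qquad c\equiv-n\ln(1-\rho).$$
Then
$$|\ln(\det(M))-\delta_m|\leq c\rho^m,\qquad
\frac{|\det(M)-\Delta_m|}{|\Delta_m|}\leq c\rho^m\,e^{c\rho^m}.$$
When $c\rho^m<1$, the relative error is also at most $\frac{7}{4}\,c\rho^m$.
\end{theorem}

\begin{proof}
For $0\leq t\leq 1$ the points $1+t\lambda_j$ avoid $(-\infty,0]$, so
$\ln(1+t\lambda_j)$ has derivative $\lambda_j/(1+t\lambda_j)$.
Integrate (\ref{e_geom}) with $\lambda=\lambda_j$ and sum over $j$.
By (\ref{e_eig}) and (\ref{e_log}),
\begin{equation}\label{e_err}
z\equiv\ln(\det(M))-\delta_m
=\sum_{j=1}^n\int_0^1(-t\lambda_j)^m\,\frac{\lambda_j}{1+t\lambda_j}\,dt.
\end{equation}
Since $|t\lambda_j|\leq\rho$ and $|1+t\lambda_j|\geq 1-t\rho$,
$$|z|\leq n\rho^m\int_0^1\frac{\rho}{1-t\rho}\,dt=c\rho^m.$$
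Since $\det(M)=\Delta_m e^z$,
$$\frac{|\det(M)-\Delta_m|}{|\Delta_m|}=|e^z-1|
=\left|\int_0^1 z\,e^{tz}\,dt\right|
\leq c\rho^m\int_0^1 e^{tc\rho^m}\,dt.$$
The last integral is at most $e^{c\rho^m}$. If $c\rho^m<1$, it is
at most $\int_0^1e^t\,dt=e-1<\frac{7}{4}$.
\end{proof}

Nothing is lost by the choice (\ref{e_log}). The bounds for $\Delta_m$ do not
depend on it, and because $c\rho^m\rightarrow 0$, no other logarithm of
$\det(M)$ can satisfy the first bound for all $m$. In particular, one cannot
take principal values for both determinants.

\begin{example}
With $\imath=\sqrt{-1}$ and $\alpha^2=-\imath/4$, let
$$M=\begin{pmatrix}-1&-\alpha\\ \alpha&1\end{pmatrix},\qquad
\md=\begin{pmatrix}-1&0\\ 0&1\end{pmatrix},\qquad
A=\begin{pmatrix}0&\alpha\\ \alpha&0\end{pmatrix}.$$
Here $\rho=1/2$ and $c\rho=\ln(2)$. The principal value of $\ln(\det(\md))$ gives
$\delta_1=\pi\imath$. The principal logarithm of $\det(M)=-1-\imath/4$ has
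negative imaginary part, so its distance from $\delta_1$ exceeds $\pi>c\rho$.
\end{example}

\subsection{Diagonal Approximations}\label{s_diag}
Now let $\md$ consist of the square diagonal blocks of a partitioning of $M$.
Then $A$ has zero diagonal blocks, so $\trace(A)=0$ and $\Delta_1=\det(\md)$.
Thus Theorem \ref{t_main} with $m=1$ is \cite[Theorem 2.3]{IL11}.

The derivation of (\ref{e_err}) requires only that no $\lambda_j$ lie in
$(-\infty,-1]$. Hence it also covers the bound for real eigenvalues
\cite[Theorem 2.1]{IL11}, where $\rho$ may exceed one.

\begin{corollary}\label{c_real}
Suppose $\md$ is the block diagonal of $M$ and is non-singular. If all $\lambda_j$
are real and $\lmin\equiv\min_j\lambda_j>-1$, then
$$0\leq\frac{\det(\md)-\det(M)}{\det(\md)}
\leq 1-e^{-\frac{n\rho^2}{2(1+\lmin)}}.$$
The left inequality is strict if and only if $\rho>0$.
\end{corollary}

\begin{proof}
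From $\trace(A)=0$ follows $\lmin\leq 0$, so that
$1+t\lambda_j\geq 1+\lmin>0$ for $0\leq t\leq 1$.
With $m=1$ in (\ref{e_err}) we have $\det(M)=\det(\md)\,e^z$, where
$$0\leq -z=\sum_{j=1}^n\int_0^1\frac{t\lambda_j^2}{1+t\lambda_j}\,dt
\leq\frac{n\rho^2}{2(1+\lmin)}.$$
The sum vanishes precisely when all $\lambda_j$ do.
\end{proof}

The exponent is half of that in \cite[Theorem 2.1]{IL11}. The strict lower
bound stated there needs $\rho>0$, as $M=\md$ shows.

\section{Comparison with Series Expansions}\label{s_comp}
We compare the proof of Theorem \ref{t_main} with the original one, and with
the shortest variant that we can extract from earlier work.

\paragraph{Matrix Series}
The proof in \cite{IL11} has five components:
\begin{enumerate}
\item the identity $\det(X)=\exp(\trace(\log(X)))$ for non-singular $X$;
\item convergence of the power series of $\log(I+A)$ for $\rho<1$;
\item the passage from traces to eigenvalues;
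\item a bound for the tail of the scalar logarithmic series, from
\cite[4.1.24, 4.1.38]{AS72};
\item two separate inequalities for $|e^z-1|$, from
\cite[4.2.38, 4.2.39]{AS72}.
\end{enumerate}
We keep the third. The first two disappear, and the last two are each
replaced by one elementary integral.

\paragraph{Scalar Series}
Barvinok's argument \cite[\S 2.2]{Bar16}, applied to the polynomial
$\det(I+tA)$, already avoids the first two components. It bounds $|z|$ by
$n\rho^{m+1}/((m+1)(1-\rho))$. This does not imply Theorem \ref{t_main}
when $\rho$ is close to one, but the argument is easily adapted:
$$|z|=\left|\sum_{j=1}^n\sum_{p=m+1}^{\infty}\frac{(-\lambda_j)^p}{p}\right|
\leq n\rho^m\sum_{q=1}^{\infty}\frac{\rho^q}{m+q}
\leq n\rho^m\sum_{q=1}^{\infty}\frac{\rho^q}{q}=c\rho^m.$$
The fifth component must then still be added.

This variant is also brief, and our gain over it lies in the prerequisites
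rather than in the length. Its first equality quotes the convergence of the
logarithmic series to $\ln(1+\lambda)$ in the complex unit disk.
That is the statement $\delta_m\rightarrow\ln(\det(M))$ for $n=1$, so
the qualitative part of the theorem is taken as known. An elementary
proof of this convergence integrates (\ref{e_geom}), estimates the integral, and
lets $m\rightarrow\infty$. Our proof stops before the limit, because
the estimate is already the desired bound. There is then no tail to
compare with a second series, and convergence is a consequence
rather than an input.

Barvinok's bound is not lost: it follows from (\ref{e_err}) if one keeps
the factor $t^m$ and uses $|1+t\lambda_j|\geq 1-\rho$. Moreover,
(\ref{e_err}) remains valid in cases where the series diverges. An example is the
matrix of order 3 with unit diagonal and off-diagonal elements $3/4$.
For $\md=I$ the eigenvalues of $A$ are $3/2$, $-3/4$, $-3/4$, and
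Corollary \ref{c_real} applies.

\end{document}
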